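# The second order influence function of the error rate via a random threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croux, Haesbroeck and Joossens showed that, at the normal discrimination model, the error rate of logistic discrimination has influence function zero, and they computed its second order influence function. This note gives a short, self-contained proof of their result. Every linear rule near the optimal one amounts to comparing the optimal score with an independent random threshold. The result then follows from one Taylor expansion in one variable, and the two terms of the formula turn out to be a squared mean and a variance. The expansion holds for all Fisher consistent estimators having an influence function, and it identifies the second order influence function whenever that derivative exists.

*Keywords:* Discrimination, Error rate, Influence function, Logistic regression, Random threshold.
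*MSC2020:* 62H30, 62F35.

## 1 Introduction

A discriminant rule is estimated from training data, so an outlier in these data changes the probability of misclassifying future observations. For two normal populations with a common covariance matrix, Croux, Haesbroeck and Joossens (2008), from now on CHJ, measured this change for logistic discrimination. By their Proposition 1, it vanishes to first order in the amount of contamination. To second order it is an explicit quadratic form in the influence functions of the intercept and the slope.

In this note that proposition is proved by an exact reduction to one dimension. Tilting the optimal hyperplane has the same effect on the error rate as adding independent noise to the cut-off value. It is therefore enough to know the cost of moving the cut-off. The proof covers any dimension, any two distinct means, any positive definite covariance matrix and any positive prior probabilities.

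The quadratic form has been reached before in three ways. Efron (1975) worked in canonical coordinates and expanded the error rate in the shift and the rotation angle of the hyperplane; his result is recalled in Ahfock and McLachlan (2019, Section 5). CHJ normalised the slope vector and differentiated the closed form of the error rate twice; see Croux, Filzmoser and Joossens (2008) for the parallel study of Fisher's rule. Finally, expansions for general parametric models go back to O'Neill (1980). A recent multiclass version is Theorem 4.2 of Setoudehtazangi and McLachlan (2026), which gives the quadratic term as a surface integral over the optimal boundary.

The last approach is the closest to ours, and the idea of integrating first across the boundary and then along it comes from there. We also use the classical independence of a normal variable and a regression residual (e.g. Anderson 2003, Chapter 2). What we add is that, in combination, these ideas give an exact identity for the error rate from which the proposition can be read off. None of the earlier expansions is used in the proof.

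Section 2 fixes the model and the notation. Section 3 states the result, explains the idea and compares the proof with the earlier ones. Section 4 concludes, and the Appendix contains the complete proof.

## 2 Model and Error Rate

### 2.1 Two normal populations

Under the model distribution $H_m$, the label $Y$ equals $j\in\{0,1\}$ with probability $\pi_j>0$, and
$$X\mid Y=j\ \sim\ N_p(\mu_j,\Sigma),$$
with $\Sigma$ positive definite and $\mu_1\neq\mu_0$. Write
$$\delta=\mu_1-\mu_0,\qquad \bar\mu=\frac{\mu_1+\mu_0}{2},\qquad \theta=\log\frac{\pi_1}{\pi_0},\qquad \Delta=\sqrt{\delta^t\Sigma^{-1}\delta}.$$
The logistic regression of $Y$ on $X$ has slope and intercept
$$\beta=\Sigma^{-1}\delta,\qquad \alpha=\theta-\beta^t\bar\mu, \tag{1}$$
so that $\beta^t\delta=\beta^t\Sigma\beta=\Delta^2$. All probabilities and expectations below refer to $(X,Y)\sim H_m$. The standard normal distribution function and density are denoted by $\Phi$ and $\phi$.

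### 2.2 Estimators and their error rate

Let $A(H)$ and $B(H)$ be the intercept and slope functionals of an estimator, evaluated at a training distribution $H$. They are *Fisher consistent* at $H_m$ if $A(H_m)=\alpha$ and $B(H_m)=\beta$. The fitted rule allocates $X$ to population 1 if $A(H)+B(H)^tX>0$, and to population 0 otherwise. Its *error rate* $\mathrm{ER}(H)$ is the probability that this allocation differs from $Y$. For $B(H)\ne0$, the fitted score is normal within each population with variance $\sigma^2(H)=B(H)^t\Sigma B(H)>0$, and hence
$$\mathrm{ER}(H)=\pi_1\Phi\Big(-\frac{A(H)+B(H)^t\mu_1}{\sigma(H)}\Big)+\pi_0\Phi\Big(\frac{A(H)+B(H)^t\mu_0}{\sigma(H)}\Big). \tag{2}$$
Our only use of (2) is to see that the error rate is a smooth function of the coefficients near $(\alpha,\beta)$.

## 3 Influence Functions

### 3.1 The second order formula

Fix a point $(x,y)$. Let $H_\varepsilon$ be the mixture giving weight $1-\varepsilon$ to $H_m$ and weight $\varepsilon$ to this point. For a functional $G$, the *influence function* $\mathrm{IF}((x,y);G,H_m)$ and the *second order influence function* $\mathrm{IF2}((x,y);G,H_m)$ are the first and second derivatives of $\varepsilon\mapsto G(H_\varepsilon)$ at $\varepsilon=0$, taken from the right.

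**Proposition 1** *At the model of Section 2.1, let $A$ and $B$ be Fisher consistent, with influence functions $a=\mathrm{IF}((x,y);A,H_m)$ and $b=\mathrm{IF}((x,y);B,H_m)$. Put*
$$Q=\pi_1\,\phi\Big(-\frac{\theta}{\Delta}-\frac{\Delta}{2}\Big)\,\Delta\left[\Big(\frac{a}{\Delta}-\frac{\theta}{\Delta^3}\,\delta^tb+\frac{\bar\mu^tb}{\Delta}\Big)^2+\frac{b^t}{\Delta}\Big(\Sigma-\frac{\delta\delta^t}{\Delta^2}\Big)\frac{b}{\Delta}\right]. \tag{3}$$
*Then, as $\varepsilon\downarrow0$,*
$$\mathrm{ER}(H_\varepsilon)=\mathrm{ER}(H_m)+\tfrac12\,Q\,\varepsilon^2+o(\varepsilon^2). \tag{4}$$
*Consequently $\mathrm{IF}((x,y);\mathrm{ER},H_m)=0$, and*
$$\mathrm{IF2}((x,y);\mathrm{ER},H_m)=Q$$
*whenever the left hand side exists. It exists, in particular, if $A(H_\varepsilon)$ and $B(H_\varepsilon)$ are twice differentiable at $\varepsilon=0$.*

Expression (3) is formula (13) of CHJ. They leave the existence of the derivatives implicit. Their proof takes second derivatives of $A/\sigma$ and $B/\sigma$, and when these exist, so does IF2, by (2). Proposition 1 therefore contains their result in full.

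The proviso on existence cannot be dropped. The artificial path $A(H_\varepsilon)=\alpha+\varepsilon+\varepsilon^2\sin(1/\varepsilon)$, $B(H_\varepsilon)=\beta$ has $a=1$ and $b=0$. With $r$ and $\kappa>0$ as in Lemma 2 of the Appendix, its error rate is $r(-\varepsilon-\varepsilon^2\sin(1/\varepsilon))$. The derivative of this function is $\kappa\varepsilon(1-\cos(1/\varepsilon))+O(\varepsilon^2)$, which is not differentiable at zero.

### 3.2 The random threshold

Let $S=\alpha+\beta^tX$ be the optimal score. Slide $X$ parallel to the line joining the two means until it meets the optimal hyperplane, at the point
$$Z=X-\frac{S}{\Delta^2}\,\delta. \tag{5}$$
This point is independent of both the score and the label. Along the line through $Z$ with direction $\delta$, a perturbed rule has the form "$S>T$", where $T$ is an affine function of $Z$. If $r(s)$ denotes the error rate of the rule "$S>s$", the perturbed rule thus has error rate exactly $E[r(T)]$. Now $r'(0)=0$, and contamination gives $T=-\varepsilon(a+b^tZ)$ to first order. This leads to
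$$Q=r''(0)\,E\big[(a+b^tZ)^2\big]. \tag{6}$$
The two terms of (3) come from the squared mean and the variance of $a+b^tZ$. The Appendix proves each of these statements.

### 3.3 Comparison with earlier proofs

Proofs based on (2) have to deal with the square root $\sigma(H)$. It makes a rotation of the hyperplane enter only through a second order term, which must be computed separately from the effect of a shift. CHJ do this by differentiating the normalisation constraint twice. They then return to the original coefficients by means of a four-part lemma, whose proof uses $\Sigma^{1/2}$ and a projection matrix. In Efron's approach the same term comes from the cosine of the rotation angle. To reach (3) from there, one must still express shift and angle in terms of the coefficients and undo the canonical transformation.

In the present proof, shift and rotation are carried by the single variable $T$, which is needed to first order only. No derivative in $\varepsilon$ has to be calculated, and (3) appears directly in the original coordinates.

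The surface integral approach applies to far more general models. In exchange, it requires localisation near the boundary and, for an unbounded boundary, tail and integrability conditions. The integral must then still be evaluated. Here every line with direction $\delta$ poses the same one-dimensional problem, so these steps reduce to conditioning on $Z$.

## 4 Conclusion

At the normal discrimination model, a slightly perturbed linear rule is the optimal rule with an independent random cut-off. This one observation accounts for the vanishing of the influence function of the error rate, for the non-negativity of the second order term, and for the form of (3). The argument uses only the first derivatives $a$ and $b$ of the coefficients. Expansion (4) therefore applies to every linear rule whose coefficients are Fisher consistent and have an influence function, whether or not they come from a logistic fit.

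## Appendix

The proof of Proposition 1 uses two elementary lemmas about the score $S=\alpha+\beta^tX$. From (1) and $\mu_j=\bar\mu+(j-\tfrac12)\delta$ we have
$$S\mid Y=j\ \sim\ N\big(\theta+(j-\tfrac12)\Delta^2,\ \Delta^2\big). \tag{7}$$

**Lemma 1** *The vector $Z$ in (5) satisfies $\alpha+\beta^tZ=0$ and is independent of $(S,Y)$. It is normal, with mean and covariance matrix*
$$\nu=\bar\mu-\frac{\theta}{\Delta^2}\,\delta,\qquad V=\Sigma-\frac{\delta\delta^t}{\Delta^2}.$$

*Proof.* Since $\beta^t\delta=\Delta^2$, we have $\alpha+\beta^tZ=S-S=0$. Condition on $Y=j$. The pair $(S,Z)$ is affine in $X$, hence jointly normal. From $\mathrm{Cov}(X,S)=\Sigma\beta=\delta$ and $\mathrm{Var}(S)=\Delta^2$ we get $\mathrm{Cov}(Z,S)=0$ and $\mathrm{Cov}(Z)=V$. By (7), the mean of $Z$ is $\mu_j-\theta\delta/\Delta^2-(j-\tfrac12)\delta=\nu$. Thus, given $Y=j$, the vector $Z$ is independent of $S$ and has a law $N_p(\nu,V)$ that does not depend on $j$. $\square$

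**Lemma 2** *The function $r(s)=\pi_1P(S\le s\mid Y=1)+\pi_0P(S>s\mid Y=0)$ has a bounded third derivative, and*
$$r'(0)=0,\qquad r''(0)=\kappa:=\frac{\pi_1}{\Delta}\,\phi\Big(-\frac{\theta}{\Delta}-\frac{\Delta}{2}\Big).$$

*Proof.* The normal densities $f_j$ in (7) satisfy $f_1(s)/f_0(s)=e^{s-\theta}$, so
$$r'(s)=\pi_1f_1(s)-\pi_0f_0(s)=(1-e^{-s})\,\pi_1f_1(s).$$
The middle expression shows that $r'''$ is bounded. The last one gives $r'(0)=0$ and $r''(0)=\pi_1f_1(0)=\kappa$. $\square$

**Proof of Proposition 1:** Write $A_\varepsilon=A(H_\varepsilon)$, $B_\varepsilon=B(H_\varepsilon)$ and $c_\varepsilon=B_\varepsilon^t\delta/\Delta^2$. Since $c_\varepsilon\to1$, we may take $\varepsilon$ so small that $c_\varepsilon>0$. By (5),
$$A_\varepsilon+B_\varepsilon^tX=c_\varepsilon(S-T_\varepsilon),\qquad\text{where}\quad T_\varepsilon=-\frac{A_\varepsilon+B_\varepsilon^tZ}{c_\varepsilon}.$$
The fitted rule thus chooses population 1 exactly when $S>T_\varepsilon$. By Lemma 1, $T_\varepsilon$ is independent of $(S,Y)$. Conditioning on it, and applying Taylor's formula with Lemma 2, we obtain
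$$\mathrm{ER}(H_\varepsilon)=E[r(T_\varepsilon)]=r(0)+\tfrac12\kappa\,E[T_\varepsilon^2]+O\big(E|T_\varepsilon|^3\big), \tag{8}$$
where $r(0)=\mathrm{ER}(H_m)$. Because $\alpha+\beta^tZ=0$,
$$-\frac{T_\varepsilon}{\varepsilon}=\frac{A_\varepsilon-\alpha}{\varepsilon\,c_\varepsilon}+\Big(\frac{B_\varepsilon-\beta}{\varepsilon\,c_\varepsilon}\Big)^tZ .$$
The two non-random coefficients on the right tend to $a$ and $b$, and $Z$ has finite third moments. Hence $E|T_\varepsilon|^3=O(\varepsilon^3)$ and
$$\frac{E[T_\varepsilon^2]}{\varepsilon^2}\ \longrightarrow\ E\big[(a+b^tZ)^2\big]=(a+b^t\nu)^2+b^tVb=\frac{Q}{\kappa}.$$
The last equality is (3), with the factor $\Delta^{-2}$ taken out of the square brackets. Inserting this in (8) proves (4).

By (4), the first derivative of $\mathrm{ER}(H_\varepsilon)$ at zero vanishes. If the second derivative exists, it equals $Q$ by uniqueness of the coefficients in Taylor's formula. It does exist when $A_\varepsilon$ and $B_\varepsilon$ are twice differentiable at zero, since (2) is smooth near $(\alpha,\beta)$. $\square$
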